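# Optimal Worst-Case Tails under a Variance Bound in the Extended Single-Index Model with Missing Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended single-index model specifies only two conditional moments of the response. It is studied here with responses missing at random, bounded continuous covariates of fixed dimension, a link with a Lipschitz derivative, and known bounds on the link and on the conditional variance. A three-step estimator of the index is constructed. It is asymptotically normal with the optimal quasi-likelihood covariance, and it has sub-Gaussian tails uniformly over the distribution of the response. When the dispersion is known, or when it is unknown and the variance bound is a multiple of the variance function, the exact worst-case tail exponent is found for all vanishing deviations of larger order than $n^{-1/2}$. No locally uniformly root-$n$ consistent estimator has a better exponent. The exponent is given by an information matrix in which the variance is replaced by a harmonic-type mean of the variance and its bound. In particular, the exponent suggested by the normal limit cannot be attained by such estimators when the bound is strict.

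**Key words:** Missing data; Single-index models; Heavy tails; Moderate deviations; Information bounds.

## 1 Introduction

Single-index models let a response $Y$ depend on a $d$-dimensional covariate $X$ through one linear combination, so that only a univariate function has to be smoothed. Root-$n$ estimation of the index goes back to Ichimura (1993) and Härdle et al. (1993). Cui, Härdle and Zhu (2011) treated the extended single-index model

$$E(Y|X)=\mu\{g(\beta^\top X)\},\qquad \mathrm{Var}(Y|X)=\sigma^2V\{g(\beta^\top X)\}\tag{1.1}$$

by quasi-likelihood estimating functions. Here $\mu$ and $V$ are known, $g$ is unknown, and $\beta\in\Theta=\{\beta:\|\beta\|=1,\ \beta_1>0\}$.

Suppose that we observe independent copies $(X_i,\delta_i,\delta_iY_i)$, $i\le n$, where $\delta_i$ indicates that $Y_i$ is recorded. Responses are missing at random (MAR), so that $P(\delta=1|X,Y)=\pi(X)$. Wang, Zhang and Härdle (2016) proposed an imputation estimator for this problem, and their main result, Theorem 3.1, states that it is asymptotically normal. Koul et al. (2012) and Müller and Schick (2017) showed that limit laws and efficiency pass from full data to complete cases. Together with the efficiency theory of Ma and Zhu (2014), this gives the best limiting covariance $\Omega$ for the conditional mean model. Kuchibhotla et al. (2023) treated convex links with heavy-tailed errors, and Xu et al. (2026) studied the gain available when the errors are independent of $X$. Andresen (2014) obtained finite-sample deviation bounds for independent, light-tailed errors.

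A normal limit says little about small error probabilities, especially under (1.1), which places no restriction on higher moments. This issue has been studied closely for the mean of a sample. Catoni (2012) showed that Chebyshev's inequality is essentially sharp for the sample average. He attained the Gaussian constant with an estimator tuned to one confidence level; see also Lee and Valiant (2022) and van Parys and Zwart (2026). Gupta et al. (2024) studied the constant for vectors. Devroye et al. (2016) showed that one estimator can be sub-Gaussian at all levels if the variance is known up to a factor, and that the constant must deteriorate as this factor grows. They did not determine that constant.

In this paper we determine the exact exponent for the index in (1.1). We assume fixed $d$, bounded covariates with a bounded density, an identifiable index, and a known bound on $g$, $g'$ and the Lipschitz constant of $g'$. Estimators are required to remain root-$n$ consistent, locally uniformly, whenever the conditional variance is at most a known function $\bar V$. The choice $\bar V=\bar\sigma^2V$ expresses that the dispersion is unknown in $(0,\bar\sigma]$. Other choices protect against a misspecified $V$. For $s,t>0$ put

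$$\Phi(s,t)=\Big\{\int_0^1\frac{2(1-u)\,du}{(1-u)s+ut}\Big\}^{-1}=\frac{(t-s)^2}{2\{t\log(t/s)-t+s\}},\tag{1.2}$$

with $\Phi(s,s)=s$. Let $\Gamma$ be the matrix obtained from $\Omega$ on replacing $\sigma^2V$ by $\Phi(\sigma^2V,\bar V)$.

We prove two things. Firstly, for deviations that tend to zero more slowly than $n^{-1/2}$, no such estimator has worst-case tails lighter, on the logarithmic scale, than those of $N(0,\Gamma/n)$. Secondly, if $\sigma$ is known or $\bar V=\bar\sigma^2V$, one estimator attains this bound for all these deviations and all directions, while its limit law is still $N(0,\Omega)$. Neither $\pi$ nor the design density has to be smooth or bounded away from zero. The covariance $\Omega$ is known; to our knowledge, the bound $\Gamma$ and its attainment are new.

Several tools are borrowed. Step 1 below adapts the min–max estimator of Audibert and Catoni (2011). The weights in Step 2 have the form of empirical likelihood weights (Owen, 2001), and we analyse them by a mixture argument like that of Cover (1991). Inequality (5.1) extends one of Delyon (2009); Bercu and Touati (2019) give a related family. Step 3 is related to the Lepski-type construction of Devroye et al. (2016). The lower bound combines their use of Poisson-like laws with the change of measure of Bahadur (1960).

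Section 2 defines the estimator and Section 3 states the results. Section 4 gives analytic examples. The assumptions and proofs are in Section 5.

## 2 Three-Step Estimation

Let $k=d-1\ge1$ and $\beta^{(1)}=(\beta_2,\dots,\beta_d)^\top$, so that $\beta_1=(1-\|\beta^{(1)}\|^2)^{1/2}$. Let $J(\beta)=\partial\beta/\partial\beta^{(1)}$ be the $d\times k$ Jacobian. We scale $X$ so that $\|X\|\le1$. Let $\mathcal G$ be the set of functions $g$ on $[-1,1]$ for which $|g|$, $|g'|$ and the Lipschitz constant of $g'$ are at most a known $L$. The variance bound is

$$\mathrm{Var}(Y|X)\le\bar V\{X,g(\beta^\top X)\}.\tag{2.1}$$

Fix a working dispersion $\sigma_0>0$ and put $v_0(x,z)=\Phi\{\sigma_0^2V(z),\bar V(x,z)\}$.

For $n\ge4$ and $j=1,\dots,K=\lfloor\log_2\sqrt n\rfloor$, let

$$r_j=2^{-j},\qquad\theta_j=r_j^{1/10}/2,\qquad\eta_j=\max\{\theta_j,(nr_j^2)^{-1/4}\}.$$

Steps 1 and 2 are carried out for each $j$, with $n_1=\lceil\theta_jn\rceil$, $N=n-n_1$ and $\eta=\eta_j$.

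**Step 1: Initial fit.** Let $\mathcal S$ be a smallest $n_1^{-2/5}$-net, in the supremum norm, within the class of functions $\mu\{g(\beta^\top x)\}$, $(\beta,g)\in\Theta\times\mathcal G$. Put $\psi(z)=\max\{-1,\min(z,1)\}$, $c_0=(16\sup\bar V+64\sup\mu^2)^{-1}$ and

$$M(f_1,f_2)=\sum_{i\le n_1}\delta_i\,\psi\big(c_0[\{Y_i-f_1(X_i)\}^2-\{Y_i-f_2(X_i)\}^2]\big).$$

Let $\tilde f$ minimize $\max_{f_2\in\mathcal S}M(\cdot,f_2)$ over $\mathcal S$. Write $\tilde f(x)=\tilde m(b^\top x)$, where $\tilde m=\mu\circ\tilde g$ and $(b,\tilde g)\in\Theta\times\mathcal G$.

**Step 2: One scoring step.** Sums now run over $i>n_1$. Divide $[-1,1]$ into $\lceil n^{2/3}\rceil$ equal bins, and let $u_i$ be the midpoint of the bin containing $b^\top X_i$. For $v\in\{V,v_0\}$, put $v_i=v\{X_i,\tilde g(b^\top X_i)\}$, and define $V_i$ and $\bar V_i$ likewise. For a complete case $i$, let $\bar X_i$ be the average of the $X_l$ in its bin, with weights $\delta_l/v_l$. Set

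$$Z_i=\frac{\delta_i}{v_i}\tilde m'(u_i)J(b)^\top(X_i-\bar X_i),\qquad\hat A=\frac1N\sum v_iZ_iZ_i^\top,$$

$$e_i=\delta_i\{Y_i-\tilde f(X_i)\},\qquad\xi_i=Z_ie_i.$$

(A) If $\max_i|e_i|\le\eta/r_j$, take $v=V$ and $T_j=b^{(1)}+\hat A^{-1}N^{-1}\sum\xi_i$.

(B) Otherwise take $v=v_0$, and sort the complete cases into the groups $I_l=\{i:\lceil\bar V_i/(\eta V_i)\rceil=l\}$. For each nonempty group put

$$B_l=\sum_{i\in I_l}\bar V_iZ_iZ_i^\top+\eta^2N\,\mathrm{Id}.$$

Let $\hat H_l$ maximize the concave function

$$\sum_{i\in I_l}\log(1+\xi_i^\top H\xi_i)-\mathrm{tr}(B_lH)\tag{2.2}$$

over symmetric $k\times k$ matrices $H\succeq0$. Put $W_i=\xi_i/(1+\xi_i^\top\hat H_l\xi_i)$ for $i\in I_l$, and $T_j=b^{(1)}+\hat A^{-1}N^{-1}\sum W_i$.

A maximizer exists because $B_l\succ0$, and the $W_i$ are unique because the logarithm is strictly concave. If $\hat A$ is singular, set $T_j=b^{(1)}$.

**Step 3: Combination.** Let $\hat T_1=T_1$. For $j\ge2$, let $\hat T_j$ be the point nearest to $T_j$ in the closed ball with centre $\hat T_{j-1}$ and radius $r_j$. The estimator is $\hat\beta^{(1)}=\hat T_K$, with $\hat\beta_1=(1-\|\hat\beta^{(1)}\|^2)_+^{1/2}$.

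The procedure uses no confidence level and no estimate of $\pi$. Step 1 is an exhaustive search, and we make no claim of fast computation.

## 3 Asymptotic theory

The law of $X$ and the function $\pi$ are fixed and unknown. Let $\mathcal P(\beta,g)$ consist of all MAR laws, with real-valued $Y$, that have the conditional mean in (1.1) and satisfy (2.1). Fix any $\sigma>0$ with $\sigma^2V\le\bar V$. Let $\mathcal P_\sigma(\beta,g)\subset\mathcal P(\beta,g)$ consist of the laws that satisfy both equations in (1.1).

Fix $(\beta^0,g^0)$, and write $U=\beta^{0\top}X$, $m_0=\mu\circ g^0$ and $J=J(\beta^0)$. For a positive function $v$, evaluated at $\{X,g^0(U)\}$, define

$$h_v(U)=\frac{E(\delta X/v\,|\,U)}{E(\delta/v\,|\,U)},\qquad A(v)=E\Big[\frac{\delta\,m_0'(U)^2}{v}J^\top\{X-h_v(U)\}\{X-h_v(U)\}^\top J\Big],$$

with $0/0=0$. Equivalently,

$$w^\top A(v)w=\min_\chi E\big[\delta v^{-1}\{m_0'(U)w^\top J^\top X-\chi(U)\}^2\big].\tag{3.1}$$

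Let

$$\Omega=A(\sigma^2V)^{-1},\qquad\Gamma=A\{\Phi(\sigma^2V,\bar V)\}^{-1},\qquad\|y\|_\Gamma=(y^\top\Gamma^{-1}y)^{1/2}.$$

Since $\Phi(s,t)>s$ for $t>s$, formula (3.1) gives $\Gamma\succeq\Omega$. It gives $\Gamma\succ\Omega$ if $\bar V>\sigma^2V$ everywhere.

Neighbourhoods in $\Theta\times\mathcal G$ refer to the Euclidean and supremum norms. A *local sequence* is a sequence $P_n\in\mathcal P(\beta_n,g_n)$, indexed by infinitely many sample sizes, with $(\beta_n,g_n)\to(\beta^0,g^0)$. The response distributions may change arbitrarily along it.

**Theorem 3.1** *Let conditions (a)–(d) of Section 5 hold.*

*(i) Under every $P\in\mathcal P_\sigma(\beta^0,g^0)$,*

$$\sqrt n(\hat\beta^{(1)}-\beta^{0(1)})\xrightarrow{\mathcal L}N_k(0,\Omega).$$

*(ii) There are $C,c>0$ and a neighbourhood $\mathcal N_0$ of $(\beta^0,g^0)$ such that, for all $n\ge4$, $(\beta,g)\in\mathcal N_0$ and $0\le\tau\le\sqrt n$,*

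$$\sup_{P\in\mathcal P(\beta,g)}P\{\sqrt n\|\hat\beta^{(1)}-\beta^{(1)}\|>\tau\}\le Ce^{-c\tau^2}.$$

*(iii) Suppose also that $\sigma=\sigma_0$, or that $\bar V=\bar\sigma^2V$ for a constant $\bar\sigma$. For each $\epsilon\in(0,1)$ there are $C,c>0$ and a neighbourhood $\mathcal N$ of $(\beta^0,g^0)$ such that, for all $n\ge4$, $(\beta,g)\in\mathcal N$ and $0\le\tau\le c\sqrt n$,*

$$\sup_{P\in\mathcal P_\sigma(\beta,g)}P\{\sqrt n\|\hat\beta^{(1)}-\beta^{(1)}\|_\Gamma>\tau\}\le Ce^{-(1-\epsilon)\tau^2/2}.$$

The next theorem shows that $\Gamma$ cannot be improved in any direction.

**Theorem 3.2** *Let conditions (a)–(d) hold. Let $\check\beta$ be any estimator such that $\sqrt n(\check\beta^{(1)}-\beta_n^{(1)})=O_{P_n}(1)$ along every local sequence. If $a^\top\Gamma a=1$, $\tau_n\to\infty$ and $\tau_n=o(\sqrt n)$, then*

$$\liminf_{n\to\infty}\frac1{\tau_n^2}\log\sup_{P\in\mathcal P_\sigma(\beta^0,g^0)}P\{\sqrt n\,a^\top(\check\beta^{(1)}-\beta^{0(1)})>\tau_n\}\ge-\frac12.\tag{3.2}$$

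*If $\bar V=\bar\sigma^2V$, the hypothesis on $\check\beta$ is needed only for $P_n\in\mathcal P_{\bar\sigma}(\beta_n,g_n)$, that is, within model (1.1).*

By Theorem 3.1(ii), Theorem 3.2 applies to $\hat\beta$. Since $a^\top y\le\|y\|_\Gamma$ when $a^\top\Gamma a=1$, the two bounds match.

**Corollary 3.3** *Under the conditions of Theorem 3.1(iii), the sequence in (3.2) with $\check\beta=\hat\beta$ converges to $-1/2$, for every such $a$ and $\tau_n$.*

**Remark 3.1** Wang, Zhang and Härdle (2016) assume a twice differentiable design density, an index density bounded away from zero, and $\pi>0$. These assumptions are not needed here. We do need the known bounds $L$ and $\bar V$. Example 3 shows that a variance bound cannot be avoided.

**Remark 3.2** The matrix $\Omega$ is the covariance of Cui, Härdle and Zhu (2011) for the complete cases. It differs from the matrix printed in Theorem 3.1 of the manuscript version of Wang, Zhang and Härdle. If $\pi\equiv p$ and $J^\top E(X|U)=0$, that matrix equals $p^2\Omega$, which decreases as more responses are lost. We therefore take $\Omega$ as the benchmark.

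**Remark 3.3** If $\sigma$ is unknown and $\bar V$ is not a multiple of $V$, parts (i) and (ii) and Theorem 3.2 still hold. We do not know whether one estimator then attains $\Gamma$ for all $\sigma$. The lower bound allows $Y$ to take any real value, and need not hold when its range is restricted.

## 4 Examples

Conditions (a)–(d) are assumed in each example.

**Example 1.** Let $\bar V=\bar\sigma^2V$, with $\sigma\le\bar\sigma$ unknown. Then $\Gamma=\Phi(1,\bar\sigma^2/\sigma^2)\,\Omega$, and $\hat\beta$ attains the bound for every $\sigma$. The exact price of not knowing the dispersion is the following factor.

| $\bar\sigma^2/\sigma^2$ | 1 | 2 | 4 | 25 | 100 |
|---|---|---|---|---|---|
| $\Phi(1,\bar\sigma^2/\sigma^2)$ | 1 | 1.29 | 1.77 | 5.10 | 13.56 |

**Example 2.** Let $\sigma$ be known and $\bar V$ constant, so that consistency is required even if $V$ is wrong. The weights $1/\Phi(\sigma^2V,\bar V)$ that govern the tails then differ from the quasi-likelihood weights. Two observations with model variances $\bar V/100$ and $\bar V$ are weighted in the ratio $7.4:1$ instead of $100:1$.

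**Example 3.** Suppose that an estimator satisfies the hypothesis of Theorem 3.2 with $\bar V=\bar\sigma^2V$ for every finite $\bar\sigma$. Since $\Phi(1,y)\to\infty$ as $y\to\infty$, its worst-case probability over $\mathcal P_\sigma(\beta^0,g^0)$ of an error exceeding $\tau_n/\sqrt n$ is $\exp\{-o(\tau_n^2)\}$. It is not sub-Gaussian with any constant.

## 5 Technical Assumptions and Proofs

### 5.1 Technical Assumptions

(a) $d\ge2$ is fixed, $\|X\|\le1$, and $X$ has a bounded density $f_X$. Responses are MAR, with $\pi$ measurable.

(b) $\beta^0\in\Theta$, and $g^0$ satisfies the bounds defining $\mathcal G$ with some constant smaller than $L$.

(c) On $[-L,L]$, $\mu$ is twice continuously differentiable and $\mu'\ne0$. The functions $V(z)$ and $\bar V(x,z)$ are measurable, bounded, bounded away from zero, and Lipschitz in $z\in[-L,L]$ uniformly in $x$.

(d) $A(V)$ is nonsingular. If $\|b\|=1$, $\tilde g\in\mathcal G$ and $\tilde g(b^\top X)=g^0(U)$ almost surely on $\{\delta=1\}$, then $b=\pm\beta^0$.

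Condition (d) holds if $\pi f_X>0$ on an open ball on which $g^0(\beta^{0\top}x)$ is not constant. Its second part then follows by comparing gradients. Its first part follows because $X$ has a density, so that $w^\top J^\top\{X-h_V(U)\}\neq0$ almost surely for $w\ne0$.

The function $\Phi$ is smooth, increasing in each argument, and homogeneous of degree one. Hence $v_0$ has the properties listed for $\bar V$ in (c). By (3.1), all the matrices $A(v)$ that we use are nonsingular.

### 5.2 Proofs of Theorems

The proofs rest on five lemmas. The letters $C$ and $c$ denote positive constants that may change from line to line. The set $\mathcal G$ is compact in $C^1[-1,1]$. Hence $m_n=\mu\circ g_n\to m_0$ in $C^1$ along a local sequence.

**Lemma 1.** *Let $\xi_1,\dots,\xi_N$ be independent random vectors in $\mathbb R^k$ with $S=\sum E\xi_i\xi_i^\top\prec B$. Let $\hat H$ maximize $\ell(H)=\sum\log(1+\xi_i^\top H\xi_i)-\mathrm{tr}(BH)$ over $H\succeq0$, and put $W_i=\xi_i/(1+\xi_i^\top\hat H\xi_i)$. For every $\lambda\ne0$ and every positive $s\ge\lambda^\top S\lambda$,*

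$$E\exp\Big\{\lambda^\top\sum(W_i-E\xi_i)\Big\}\le\Big\{\frac{\det B}{\det(B-S)}\Big\}^{(k+1)/2}\exp\{\Phi(s,\lambda^\top B\lambda)/2\}.$$

**Proof** Put $t=\lambda^\top B\lambda$. By the Cauchy–Schwarz inequality, $\Phi(s,t)$ is the minimum of

$$\int_0^1\{(1-u)s+ut\}\varphi(u)^2\,2(1-u)\,du$$

subject to $\int_0^1\varphi(u)2(1-u)\,du=1$. The integral is linear in $(s,t)$. The minimizing $\varphi$ therefore gives $\alpha,\gamma>0$ with

$$\alpha s+\gamma t=\Phi(s,t)/2,\qquad\alpha+\gamma y\ge\Phi(1,y)/2\quad\text{for all }y>0.$$

For real $z$, let $y=e^{z-\gamma z^2}$. By (1.2), $y\log y-y+1=(y-1)^2/\{2\Phi(1,y)\}$. Hence

$$y-1-z-\alpha z^2=(y-1)z-(\alpha+\gamma y)z^2-\frac{(y-1)^2}{2\Phi(1,y)}.$$

The first two terms on the right sum to at most $(y-1)^2/\{4(\alpha+\gamma y)\}$. Therefore

$$e^{z-\gamma z^2}\le1+z+\alpha z^2,\qquad z\in\mathbb R.\tag{5.1}$$

The derivative of $\ell$ at $\hat H$ in the direction $\lambda\lambda^\top$ is nonpositive, so

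$$\sum(\lambda^\top W_i)^2\le\sum\frac{(\lambda^\top\xi_i)^2}{1+\xi_i^\top\hat H\xi_i}\le t.$$

Define

$$F(H)=\prod\{1+\lambda^\top\xi_i+\alpha(\lambda^\top\xi_i)^2+\xi_i^\top H\xi_i\}.$$

Its factors are positive and increasing in $H$. At $\hat H$, the $i$th factor is at least $(1+\xi_i^\top\hat H\xi_i)\{1+\lambda^\top W_i+\alpha(\lambda^\top W_i)^2\}$. Since $\ell(\hat H)\ge\ell(0)=0$, inequality (5.1) gives

$$F(\hat H)e^{-\mathrm{tr}(B\hat H)}\ge\exp\Big(\lambda^\top\sum W_i-\gamma t\Big).$$

A linear change of variables shows that $\int_{H\succeq0}e^{-\mathrm{tr}(BH)}dH=c_k(\det B)^{-(k+1)/2}$, with $0<c_k<\infty$. Restricting the next integral to $H\succeq\hat H$, we obtain

$$\int_{H\succeq0}F(H)e^{-\mathrm{tr}(BH)}dH\ge c_k(\det B)^{-(k+1)/2}\exp\Big(\lambda^\top\sum W_i-\gamma t\Big).$$

By independence, $EF(H)\le\exp\{\lambda^\top\sum E\xi_i+\alpha s+\mathrm{tr}(SH)\}$. The expectation of the left side is thus at most

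$$c_k\{\det(B-S)\}^{-(k+1)/2}\exp\Big(\lambda^\top\sum E\xi_i+\alpha s\Big).$$

Comparing the last two displays proves the lemma. ∎

**Lemma 2.** *For $(\beta,g)\in\Theta\times\mathcal G$, let $\mathcal R(f)=E\delta[f(X)-\mu\{g(\beta^\top X)\}]^2$. Uniformly over $(\beta,g)$, $P\in\mathcal P(\beta,g)$ and $t>0$,*

$$P\{\mathcal R(\tilde f)>t\}\le\exp(Cn_1^{1/5}-cn_1t).$$

**Proof** The $\epsilon$-entropy of $\mathcal G$ in the supremum norm is $O(\epsilon^{-1/2})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Hence $\log|\mathcal S|\le Cn_1^{1/5}$.

Let $D=(Y-f_1)^2-(Y-f_2)^2=(f_2-f_1)(2Y-f_1-f_2)$. By MAR and (2.1),

$$E\delta D=\mathcal R(f_1)-\mathcal R(f_2),\qquad E\delta D^2\le\{\mathcal R(f_1)+\mathcal R(f_2)\}/(2c_0).$$

Since $e^{\psi(z)}\le1+z+z^2$, it follows that

$$Ee^{M(f_1,f_2)}\le\exp[n_1c_0\{3\mathcal R(f_1)-\mathcal R(f_2)\}/2].$$

Take $f^*\in\mathcal S$ with $\mathcal R(f^*)\le n_1^{-4/5}$. With probability at least $1-|\mathcal S|e^{-s}$,

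$$M(f^*,f)\le n_1c_0\{3\mathcal R(f^*)-\mathcal R(f)\}/2+s\quad\text{for all }f\in\mathcal S.$$

By antisymmetry and the definition of $\tilde f$, we also have $-M(f^*,\tilde f)=M(\tilde f,f^*)\le\max_fM(f^*,f)$. On the above event, this gives $\mathcal R(\tilde f)\le6n_1^{-4/5}+4s/(n_1c_0)$. Choose $s$ so that the right side equals $t$. ∎

For $v\in\{V,v_0\}$ and $w\in\mathbb R^k$, put

$$\omega=\frac{\delta}{v\{X,g^0(U)\}},\qquad G=m_0'(U)w^\top J^\top X,\qquad\chi(U)=m_0'(U)w^\top J^\top h_v(U),$$

and $R=G-\chi(U)$. These variables are bounded. Moreover, $E(\omega R|U)=0$ and $E\omega RG=E\omega R^2=w^\top A(v)w$. Define the vector $Z^0$ by $w^\top Z^0=\omega R$ for all $w$.

**Lemma 3.** *(i) $E|E(\omega R\,|\,b^\top X)|\to0$ as the unit vector $b$ tends to $\beta^0$.*

*(ii) Along a local sequence, let $(b_n,\tilde g_n)\in\Theta\times\mathcal G$ be nonrandom. Put $\tilde m_n=\mu\circ\tilde g_n$ and $q_n=m_n-\tilde m_n$. If $E\delta\{\tilde m_n(b_n^\top X)-m_n(\beta_n^\top X)\}^2\le\epsilon_n^2$, where $0<\epsilon_n\to0$, then*

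$$\|b_n-\beta_n\|=O(\epsilon_n),\qquad E\delta|q_n'(b_n^\top X)|=O(\epsilon_n^{1/2}).$$

**Proof** (i) Let $\phi(x)=E(\omega R|X=x)f_X(x)$. Choose rotations $O_b\to\mathrm{Id}$ with $O_b\beta^0=b$. For measurable $\zeta$ with $|\zeta|\le1$, we have $\int\zeta(\beta^{0\top}x)\phi(x)\,dx=0$. Hence

$$E\{\omega R\,\zeta(b^\top X)\}=\int\zeta(\beta^{0\top}x)\{\phi(O_bx)-\phi(x)\}\,dx\le\|\phi\circ O_b-\phi\|_{L^1}.$$

The bound tends to zero because rotations act continuously on $L^1$. Take the supremum over $\zeta$.

(ii) Compactness and (d) give $b_n\to\beta^0$. Let $t_n=\|\beta_n-b_n\|$, and suppose that $t_n/\epsilon_n\to\infty$ along a subsequence. We may assume that $(\beta_n-b_n)/t_n$ converges. Its limit is a unit vector orthogonal to $\beta^0$, so it equals $Jw$ for some $w\ne0$. Then

$$-\frac{q_n(b_n^\top X)}{t_n}=\frac{\tilde m_n(b_n^\top X)-m_n(\beta_n^\top X)}{t_n}+\frac{m_n(\beta_n^\top X)-m_n(b_n^\top X)}{t_n}\to G$$

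in $L^2(\delta\,dP)$. The convergence persists when the left side is truncated at $\pm\sup|G|$. The truncated variable is a bounded function of $b_n^\top X$, so (i) gives $E\omega RG=0$. This contradicts (d). Thus $t_n=O(\epsilon_n)$.

Let $\nu(\cdot)=P(b_n^\top X\in\cdot,\ \delta=1)$. By (a), its density is bounded uniformly in $n$. By the first assertion, $\int q_n^2\,d\nu\le C\epsilon_n^2$.

The functions $q_n'$ are uniformly bounded and uniformly Lipschitz. So, for $s>0$, the set $\{|q_n'|>s\}$ is covered by at most $C/s$ intervals on each of which $|q_n'|\ge s/2$. Within each interval, $\{|q_n|\le y\}$ has length at most $4y/s$. Taking $y=(\epsilon_ns)^{2/3}$ gives

$$\nu(|q_n'|>s)\le Cy/s^2+C\epsilon_n^2/y^2\le C\epsilon_n^{2/3}s^{-4/3}.$$

Integrate this over $s>\epsilon_n^{1/2}$, and use the bound $1$ for smaller $s$. ∎

Write $E_*$ for expectation given the first $n_1$ observations and all $(X_i,\delta_i)$. By MAR, the $e_i$, $i>n_1$, are conditionally independent. Their means are

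$$\Delta_i=\delta_i\{m_n(\beta_n^\top X_i)-\tilde m(b^\top X_i)\}.$$

**Lemma 4.** *Consider a local sequence, stages $j=j_n\le K$, and numbers $\rho=\rho_n\to0$ with $\liminf n\rho^2>0$ and $\rho=O(r_j)$. There are events $\mathcal E_n$, determined by the conditioning variables, with $(n\rho^2)^{-1}\log P_n(\mathcal E_n^c)\to-\infty$. Uniformly on these events, for $v\in\{V,v_0\}$,*

$$\max_i\|Z_i\|\le C,\qquad\hat A=A(v)+o(1),\qquad N^{-1}\sum|\Delta_i|\le2\rho^{7/10},\tag{5.2}$$

$$b^{(1)}+\hat A^{-1}N^{-1}\sum E_*\xi_i=\beta_n^{(1)}+o(\rho).\tag{5.3}$$

*Moreover, $N^{-1}\sum\|Z_i-Z_i^0\|^2\to0$ in probability.*

**Proof** Call events negligible if their probabilities satisfy the condition stated for $\mathcal E_n^c$.

*The initial fit.* We have $n_1\rho^{7/5}\ge cn\rho^{3/2}$, which is of larger order than both $n\rho^2$ and $n^{1/5}$. By Lemma 2, $\mathcal R(\tilde f)\le\rho^{7/5}$ outside a negligible event. Condition on such a fit. The bounds below hold along every sequence of such fits, and hence uniformly over them.

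Let $q=m_n-\tilde m$. Lemma 3 and Hoeffding's inequality give

$$\|b-\beta_n\|\le C\rho^{7/10},\qquad\frac1N\sum\delta_i|q'(b^\top X_i)|\le C\rho^{7/20},\qquad\frac1N\sum|\Delta_i|\le2\rho^{7/10},$$

except with probability $2\exp(-cN\rho^{7/5})$, which is negligible. Since $b\to\beta^0$, the matrix $J(b)$ and the vectors $Z_i$ are bounded.

*The vectors $Z_i$.* Fix $w$. Put $\tilde\omega_i=\delta_i/v_i$ and $\tilde G_i=\tilde m'(u_i)w^\top J(b)^\top X_i$. Weighted averaging within bins is an orthogonal projection $\Pi$ for the seminorm $\|y\|_N^2=N^{-1}\sum\tilde\omega_iy_i^2$. We have $w^\top Z_i=\tilde\omega_i\{(1-\Pi)\tilde G\}_i$ and

$$(1-\Pi)\tilde G-R=(1-\Pi)(\tilde G-G)+(1-\Pi)\chi-\Pi R.$$

We show that each term on the right has expected squared seminorm tending to zero.

For the first term, $E\|\tilde G-G\|_N^2\to0$ by Lemma 3(ii) and the uniform convergence $m_n'\to m_0'$.

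For the second, let $\chi_1$ be a continuous function. Then $\|(1-\Pi)\chi\|_N\le\|\chi(U_i)-\chi_1(u_i)\|_N$. Also $\max_i|u_i-U_i|\to0$, and $\chi_1(U)$ can be taken arbitrarily close to $\chi(U)$ in $L^2$.

For the third, the bin averages of $R$ are bounded, so

$$E\|\Pi R\|_N^2\le\frac CN\sum_{\text{bins}}E\Big|\sum_{i\in\text{bin}}\tilde\omega_iR_i\Big|\le C\Big\{E|\tilde\omega-\omega|+E|E(\omega R|b^\top X)|+(n^{2/3}/N)^{1/2}\Big\}.$$

Here the last term bounds the sum of the standard deviations over the bins. The first term tends to zero by (c), and the second by Lemma 3(i).

It follows that $E\,N^{-1}\sum\|Z_i-Z_i^0\|^2\to0$, which proves the last assertion. It also follows that

$$E(w^\top\hat Aw)=E\|(1-\Pi)\tilde G\|_N^2\to w^\top A(v)w.$$

Now $w^\top\hat Aw$ is the minimum of $N^{-1}\sum\tilde\omega_i\{\tilde G_i-\zeta(u_i)\}^2$ over functions with $|\zeta|\le C$. Replacing one observation changes it by at most $C/N$. By the bounded differences inequality, it lies within $\rho^{1/2}$ of its mean except with the negligible probability $2e^{-cN\rho}$. Finitely many $w$ determine $\hat A$, so (5.2) follows.

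*The conditional mean.* For $\delta_i=1$, Taylor's formula gives

$$\Delta_i=q(u_i)+\tilde m'(u_i)X_i^\top J(b)(\beta_n^{(1)}-b^{(1)})+O\{n^{-2/3}+\|\beta_n-b\|^2+\|\beta_n-b\|\,|q'(b^\top X_i)|\}.$$

The $Z_i$ sum to zero in every bin. Hence $\sum Z_iq(u_i)=0$ and $N^{-1}\sum Z_i\tilde m'(u_i)X_i^\top J(b)=\hat A$. Therefore

$$N^{-1}\sum Z_i\Delta_i=\hat A(\beta_n^{(1)}-b^{(1)})+O(n^{-2/3}+\rho^{21/20}).$$

The remainder is $o(\rho)$, which proves (5.3). ∎

**Lemma 5.** *In the setting of Lemma 4, suppose that $\sqrt n\,r_j=o(n\rho^2)$.*

*(i) $\limsup(n\rho^2)^{-1}\log P_n(\|T_j-\beta_n^{(1)}\|>\rho/4)<0$.*

*(ii) Suppose further that $r_j=O(\rho)$, that $P_n\in\mathcal P_\sigma(\beta_n,g_n)$, and that the additional condition of Theorem 3.1(iii) holds. Then, for every $a\ne0$,*

$$\limsup(n\rho^2)^{-1}\log P_n\{a^\top(T_j-\beta_n^{(1)})>\rho\}\le-1/(2a^\top\Gamma a).$$

**Proof** We work on $\mathcal E_n$, with $n$ large. By (c), $\delta_i|g_n(\beta_n^\top X_i)-\tilde g(b^\top X_i)|\le C|\Delta_i|$. Hence $E_*e_i^2\le\bar V_i+C|\Delta_i|$. Since $\eta^2\ge c\rho^{1/5}$, (5.2) gives, for every set $I$ of indices,

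$$\sum_{i\in I}E_*\xi_i\xi_i^\top\preceq\sum_{i\in I}\bar V_iZ_iZ_i^\top+\tfrac12\eta^2N\,\mathrm{Id}.\tag{5.4}$$

In case (ii), the same holds with $\sigma^2V_i$ in place of $\bar V_i$.

Let $T^A$ and $T^B$ be the two candidates for $T_j$, and let $\mathcal A$ be the event that (A) is used. For either candidate take $\lambda=t\rho\hat A^{-1}a$, with its own $\hat A$ and a fixed $t>0$. By (5.3),

$$\lambda^\top\sum(\xi_i-E_*\xi_i)=tN\rho\{a^\top(T^A-\beta_n^{(1)})+o(\rho)\}.\tag{5.5}$$

The same identity holds for $T^B$, with $\sum(W_i-E_*\xi_i)$ on the left.

*Candidate (A).* On $\mathcal A$ we have $|\lambda^\top\xi_i|\le Ct\eta$, because $\rho=O(r_j)$. For $y\ge0$ and all real $z$, we have $e^z1(|z|\le y)\le1+z+e^yz^2/2$. Consequently,

$$\log E_*\big[1_{\mathcal A}\,e^{\lambda^\top\sum(\xi_i-E_*\xi_i)}\big]\le\tfrac12e^{Ct\eta}\sum E_*(\lambda^\top\xi_i)^2.\tag{5.6}$$

*Candidate (B).* There are at most $C/\eta$ groups, and they are conditionally independent. Put $S_l=\sum_{I_l}E_*\xi_i\xi_i^\top$. By (5.2) and (5.4), $B_l\preceq CN\,\mathrm{Id}$ and $B_l-S_l\succeq\frac12\eta^2N\,\mathrm{Id}$. So the product of the determinant factors in Lemma 1 is at most $\exp(C/\eta^2)$. Also $\eta^{-2}\le\sqrt n\,r_j=o(n\rho^2)$. Thus, for any positive $s_l\ge\lambda^\top S_l\lambda$,

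$$\log E_*e^{\lambda^\top\sum(W_i-E_*\xi_i)}\le o(n\rho^2)+\tfrac12\sum_l\Phi(s_l,\lambda^\top B_l\lambda).\tag{5.7}$$

*Proof of (i).* Take $s_l=\lambda^\top B_l\lambda$, $t\le1$, and $a$ a signed coordinate vector. Then (5.6) and (5.7) are at most $Ct^2N\rho^2+o(n\rho^2)$. By (5.5) and Markov's inequality, the event $a^\top(T_j-\beta_n^{(1)})>\rho/(4\sqrt k)$ has conditional probability at most

$$2\exp[-N\rho^2\{t/(4\sqrt k)-Ct^2-o(1)\}].$$

Choose $t$ small, sum over the $2k$ vectors $a$, and add $P_n(\mathcal E_n^c)$.

*Proof of (ii).* Now $\eta\to0$ and $N/n\to1$. The right side of (5.6) is at most $\frac12t^2N\rho^2\{a^\top\Omega a+o(1)\}$, and $\Omega\preceq\Gamma$.

For (5.7), put

$$y_l=\sum_{i\in I_l}V_i(\lambda^\top Z_i)^2+\eta^2N\|\lambda\|^2/\sigma^2.$$

By (5.4) we may take $s_l=\sigma^2y_l$. For $i\in I_l$,

$$\sigma^2V_i\le\bar V_i\le l\eta V_i\le(1+C\eta)\bar V_i.$$

Hence $\lambda^\top B_l\lambda\le l\eta\,y_l$. Monotonicity and homogeneity of $\Phi$ give

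$$\sum_l\Phi(s_l,\lambda^\top B_l\lambda)\le\sum_ly_l\Phi(\sigma^2,l\eta)\le(1+C\eta)\sum_i\Phi(\sigma^2V_i,\bar V_i)(\lambda^\top Z_i)^2+C\eta N\|\lambda\|^2.$$

Under either alternative in Theorem 3.1(iii), $\Phi(\sigma^2V,\bar V)=c_\sigma v_0$ for a constant $c_\sigma$. Then $\Gamma=c_\sigma A(v_0)^{-1}$, and the sum over $i$ equals

$$c_\sigma N\lambda^\top\hat A\lambda=t^2N\rho^2\{a^\top\Gamma a+o(1)\}.$$

Both (5.6) and (5.7) are therefore at most $\frac12t^2N\rho^2\{a^\top\Gamma a+o(1)\}$. Apply (5.5) and Markov's inequality with $t=1/(a^\top\Gamma a)$, and add $P_n(\mathcal E_n^c)$. ∎

**Proof of Theorem 3.1** We first show that there are $\mathcal N_0$, $c>0$ and $M_0\ge1$ such that

$$P(\|T_j-\beta^{(1)}\|>r_j/4)\le\exp(-cnr_j^2)\tag{5.8}$$

whenever $(\beta,g)\in\mathcal N_0$, $P\in\mathcal P(\beta,g)$ and $nr_j^2\ge M_0$.

If not, there are a local sequence and stages $j=j_n$ with $nr_j^2\to\infty$, along which the probability exceeds $\exp(-c_nnr_j^2)$ for some $c_n\to0$. Let $\rho=\zeta_nr_j$, where $\zeta_n\to0$ so slowly that $c_n=o(\zeta_n^2)$ and $\zeta_n^2\sqrt n\,r_j\to\infty$. Lemma 5(i) then applies. Yet $P_n(\|T_j-\beta_n^{(1)}\|>\rho/4)\ge\exp\{-o(n\rho^2)\}$, a contradiction.

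Let $\mathcal C_j$ be the event that $\|T_l-\beta^{(1)}\|\le r_l/4$ for all $l\le j$. Summing (5.8) gives

$$P(\mathcal C_j^c)\le C\exp(-cnr_j^2)\quad\text{if }nr_j^2\ge M_0.\tag{5.9}$$

On $\mathcal C_j$ we have $\|T_l-T_{l-1}\|\le3r_l/4$ for $2\le l\le j$, so that $\hat T_j=T_j$. Each $\hat T_l$ lies on the segment from $\hat T_{l-1}$ to $T_l$, within distance $r_l$ of $\hat T_{l-1}$. Hence, on $\mathcal C_j$ and for $j\le j'\le K$,

$$\hat T_{j'}\in\mathrm{conv}(T_j,\dots,T_{j'}),\qquad\|\hat\beta^{(1)}-\hat T_{j'}\|\le r_{j'}.\tag{5.10}$$

*Part (i).* Fix an integer $l\ge0$. Take $j=K-l$ and $\rho=n^{-1/2}$ in Lemma 4. Then $\eta_j/r_j\ge c\sqrt n$, whereas $\max_i|e_i|=o_P(\sqrt n)$ because $EY^2<\infty$. So (A) is used with probability tending to one.

Put $\varepsilon_i=Y_i-m_0(U_i)$. The last assertion of Lemma 4 and the conditional Chebyshev inequality give $\sum(Z_i-Z_i^0)\varepsilon_i=o_P(\sqrt n)$. Since $n_1/n\to0$, (5.2) and (5.3) yield

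$$\sqrt n(T_{K-l}-\beta^{0(1)})=A(V)^{-1}n^{-1/2}\sum_{i=1}^nZ_i^0\varepsilon_i+o_P(1),\tag{5.11}$$

where $Z^0$ is formed with $v=V$. The leading term does not depend on $l$.

For large fixed $l$, (5.9) and (5.10) show that $\hat\beta^{(1)}$ is a convex combination of $T_{K-l},\dots,T_K$, except with probability $C\exp(-c4^l)$. Letting $n\to\infty$ and then $l\to\infty$, we obtain (5.11) for $\hat\beta^{(1)}$. Finally, $\mathrm{Var}(Z^0\varepsilon)=\sigma^2A(V)$, and the central limit theorem applies.

*Part (ii).* Let $3\sqrt{M_0}\le\tau\le\sqrt n$, and let $j$ be the largest stage with $\sqrt n\,r_j\ge\tau/3$. On $\mathcal C_j$, (5.10) gives $\|\hat\beta^{(1)}-\beta^{(1)}\|\le5r_j/4<\tau/\sqrt n$. Now use (5.9). Smaller values of $\tau$ are covered by increasing $C$.

*Part (iii).* Consider a local sequence with $P_n\in\mathcal P_\sigma(\beta_n,g_n)$, and let $\rho\to0$ with $n\rho^2\to\infty$. Fix a large constant $\kappa$. Let $j$ be the largest stage with $r_j\ge\kappa\rho$, and $j'$ the smallest with $r_{j'}\le\rho/\kappa$. Both exist for large $n$, and $j'-j$ is bounded.

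Choose finitely many vectors $a$ with $a^\top\Gamma a=1$ such that $\max_aa^\top y\ge(1-1/\kappa)\|y\|_\Gamma$ for all $y$. Suppose that $\mathcal C_j$ occurs and $\|\hat\beta^{(1)}-\beta_n^{(1)}\|_\Gamma>\rho$. By (5.10), for one of these $a$ and some $l\in[j,j']$,

$$a^\top(T_l-\beta_n^{(1)})>(1-C/\kappa)\rho.$$

There are boundedly many such events, and Lemma 5(ii) applies to each. Together with (5.9), this gives

$$\limsup\frac1{n\rho^2}\log P_n(\|\hat\beta^{(1)}-\beta_n^{(1)}\|_\Gamma>\rho)\le-\min\{c\kappa^2,(1-C/\kappa)^2/2\}.$$

Here $c$ and $C$ do not depend on $\kappa$, so the upper limit is at most $-1/2$.

Suppose that (iii) fails for some $\epsilon$. For each integer $l$, it then fails with $C=l$, $c=1/l$ and the neighbourhood of radius $1/l$. The violating values satisfy $\tau\to\infty$, because probabilities are at most one. They also satisfy $\tau/\sqrt n\to0$, so $n\to\infty$. With $\rho=\tau/\sqrt n$, they give a local sequence for which the above upper limit is at least $-(1-\epsilon)/2$. This contradiction proves (iii). ∎

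**Proof of Theorem 3.2** Let $\rho=\tau_n/\sqrt n$, and fix $\epsilon\in(0,1/2)$. Put

$$s(x)=\sigma^2V\{g^0(\beta^{0\top}x)\},\qquad t(x)=\bar V\{x,g^0(\beta^{0\top}x)\},\qquad w=(1+\epsilon)\Gamma a.$$

Polynomials in $U$ are dense among square integrable functions of $U$, and $\mu'$ is bounded away from zero. By (3.1), there is therefore a polynomial $\zeta$ such that

$$D(X)=m_0'(U)w^\top J^\top X-\mu'\{g^0(U)\}\zeta(U)$$

satisfies

$$E\{\delta D^2/\Phi(s,t)\}\le(1+\epsilon)w^\top\Gamma^{-1}w=(1+\epsilon)^3.$$

Let $\beta_n^{(1)}=\beta^{0(1)}+\rho w$ and $g_n=g^0-\rho\zeta$. By (b), $(\beta_n,g_n)\in\Theta\times\mathcal G$ for large $n$. Uniformly in $x$,

$$\Delta(x):=m_n(\beta_n^\top x)-m_0(\beta^{0\top}x)=\rho D(x)+O(\rho^2).$$

*Two laws.* Define the following functions of $x$:

$$s_1=(1-2\epsilon)s,\qquad t_1=(1-\epsilon)t,\qquad y=\frac{t_1}{s_1},\qquad p=\frac{\Delta^2}{s_1(y-1)^2},\qquad z=\frac{s_1(y-1)}{\Delta}.$$

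Set $z=0$ where $\Delta=0$. Then $1+\epsilon\le y\le C$ and $p=O(\rho^2)$.

Given $X=x$, let $Y=m_0(\beta^{0\top}x)+z(\iota-p)$. Here $\iota$ is Bernoulli, with parameter $p$ under $Q_n$ and parameter $yp$ under $Q_n'$. Both laws use the given design and the given $\pi$.

Under $Q_n$, the conditional mean is $m_0(U)$ and the conditional variance is at most $z^2p\le s_1$. Under $Q_n'$, the mean increases by $z(y-1)p=\Delta$, and the variance is at most $t_1$. By (c), $Q_n'\in\mathcal P(\beta_n,g_n)$ for large $n$.

Let $\mathcal D_n$ be the event in (3.2). Since $a^\top w=1+\epsilon$ and $\tau_n\to\infty$, the hypothesis on $\check\beta$ gives $Q_n'(\mathcal D_n)\to1$.

*Change of measure.* Under $Q_n'$, given $X=x$ and $\delta=1$, the log likelihood ratio of one observation has second moment $O(\rho^2)$. Its mean is

$$p(y\log y-y+1)+O(p^2)=\frac{\Delta^2}{2\Phi(s_1,t_1)}+O(\rho^4).$$

Incomplete cases contribute zero, and $\Phi(s_1,t_1)\ge(1-2\epsilon)\Phi(s,t)$. Put

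$$c_\epsilon=\frac{(1+\epsilon)^3}{2(1-2\epsilon)}+\epsilon.$$

By Chebyshev's inequality, the log likelihood ratio of the sample is at most $c_\epsilon\tau_n^2$ with $Q_n'$-probability tending to one. Hence

$$Q_n(\mathcal D_n)\ge\{1-o(1)\}e^{-c_\epsilon\tau_n^2}.$$

*Exact variance.* Mix the conditional law of $Y$ under $Q_n$ with a symmetric two-point law about $m_0(U)$, giving the latter weight $1/n$. Choose the two points so that the conditional variance equals $s(x)$. The resulting law $P_n$ belongs to $\mathcal P_\sigma(\beta^0,g^0)$, and

$$P_n(\mathcal D_n)\ge(1-1/n)^nQ_n(\mathcal D_n).$$

Letting $n\to\infty$ and then $\epsilon\to0$ proves (3.2).

If $\bar V=\bar\sigma^2V$, apply the same mixing to $Q_n'$, about its own mean and with weight $n^{-2}$, to obtain a law in $\mathcal P_{\bar\sigma}(\beta_n,g_n)$. This changes the law of the sample by at most $1/n$ in total variation. So $Q_n'(\mathcal D_n)\to1$ under the weaker hypothesis as well. ∎
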